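\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\comp}{\operatorname{comp}}

\begin{document}

\title{Approximating Pure Subgame-Perfect Equilibria by Finite Automata: The Worst-Case Exponent Is $n-2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many automaton states are needed to approximate a pure subgame-perfect equilibrium by a subgame-perfect $\epsilon$-equilibrium. The setting is an $n$-player repeated game with a fixed discount factor $\gamma$ and no public correlation. Partitioning the payoff space into hypercubes gives $O(\epsilon^{-n})$ states. We show that $O(\epsilon^{-(n-2)\theta}\log(1/\epsilon))$ states suffice, where $\theta<1$ depends only on $n$, $\gamma$ and the number of actions. For two players this is logarithmic.

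The exponent $n-2$ cannot be lowered. For all $n\geq3$, $\gamma\in(0,1)$ and $\delta>0$, there are games that need $\epsilon^{-(n-2)+\delta}$ states, even if the automaton may use mixed actions. Their payoffs depend on $\epsilon$, but their size does not. If $n\geq4$ and some power of $1/\gamma$ is an integer, a single game needs that many states along a sequence $\epsilon\to0$.
\end{abstract}

\section{Introduction}

An artificial agent that takes part in a long-term interaction has to store its strategy. An equilibrium of a repeated game may depend on the whole past, so one usually replaces it by an approximate equilibrium that a finite automaton can play. The size of this automaton is a cost that remains after all computation is over.

\citet{burkov2010} build such automata from hypercubes in the space of payoff profiles, one state per hypercube. With $n$ players and approximation factor $\epsilon$, their analysis allows for the order of $\epsilon^{-n}$ states. The first formulation of their algorithm treats pure equilibria. There, the bound looks very wasteful. A pure equilibrium payoff is supported by $n+1$ outcome paths, and only the first $O(\log(1/\epsilon))$ periods of a path affect its payoff noticeably. A finite automaton, however, must close every path into a cycle, and the incentive constraints must hold all the way around it.

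In this paper, we find how far the bound for pure equilibria can be improved when there is no public correlation. Two dimensions can always be saved. One is saved because raising a continuation promise along a path never harms incentives. The other is saved because, up to $\epsilon$, what is owed to a given player returns to one of a fixed number of values every $O(\log(1/\epsilon))$ periods.

Our main result is that no further fixed amount can be taken off the exponent. For $n\geq3$ and any discount factor, we construct games of bounded size, with payoffs depending on $\epsilon$, in which the remaining $n-2$ dimensions hold a counter that the players are forced to run. For $n\geq4$ and a dense set of discount factors, we construct one game that contains such counters at infinitely many scales. In that case, the worst exponent of a game with $m$ actions per player is $n-2-\Theta(1/\log m)$.

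Section~\ref{sec:problem} gives the definitions, and Section~\ref{sec:previous} reviews earlier work. Section~\ref{sec:constructions} describes the automata and the games. Section~\ref{sec:theory} states and proves the theorems, and Section~\ref{sec:discussion} lists what remains open.

\section{Problem Statement}\label{sec:problem}

\subsection{Repeated Game}

A stage-game has $n\geq2$ players, finite action sets $A_i$, and a payoff function $r:A\to\mathbb{R}^n$, where $A\equiv\times_iA_i$. We call it an \emph{$(n,m)$-game}, for $m\geq2$, if $|A_i|\leq m$ for all $i$ and all payoffs lie in $[0,1]$.

The stage-game is played in periods $t=0,1,\ldots$, and the realized action profiles $a^t$ are observed by everyone. There is no public correlating device. A strategy $\sigma_i$ maps histories to mixed actions, and $\sigma_i|_h$ is its continuation after the history $h$. For a discount factor $\gamma\in(0,1)$, the payoff profile of $\sigma$ is
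\[
u(\sigma)\equiv(1-\gamma)\operatorname{E}\sum_{t\geq0}\gamma^tr(a^t).
\]
The profile $\sigma$ is a \emph{subgame-perfect $\epsilon$-equilibrium} (SP$\epsilon$E) if there is no history after which a player can gain more than $\epsilon$ by changing its strategy. For $\epsilon=0$ it is a subgame-perfect equilibrium (SPE). We write $V^\gamma$ for the set of payoff profiles of pure SPE.

Inequalities between vectors are coordinatewise, $\one$ is the all-ones vector, and $\|\cdot\|$ is the maximum norm.

\subsection{Strategy Profile Automata}

An automaton has a set of states, an initial state, a mixed action profile for each state, and a transition function that maps a state and an action profile to the next state. It is \emph{pure} if it prescribes only pure actions.

The \emph{complexity} of a strategy $\sigma_i$ is the number of distinct strategies $\sigma_i|_h$ \citep{kalai1988}. If an automaton with $N$ states induces $\sigma$, then every $\sigma_i$ has complexity at most $N$.

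The \emph{tails} of a sequence $(a^0,a^1,\ldots)$ are the sequences $(a^t,a^{t+1},\ldots)$. An outcome path with $N$ distinct tails can be generated with $N$ states.

\subsection{The Approximation Problem}

Following the requirement of \citet{burkov2010}, we say that $\sigma$ \emph{serves $v$ within $\epsilon$} if $\sigma$ is an SP$\epsilon$E and $u(\sigma)\geq v-\epsilon\one$. The problem is to find how many states are needed to serve each $v\in V^\gamma$.

For the lower bounds, let $\comp(v,\epsilon)$ be the least complexity of any one player's strategy in any profile, pure or mixed, that serves $v$ within $\epsilon$. Every automaton that serves $v$ within $\epsilon$ has at least $\comp(v,\epsilon)$ states, whatever algorithm produced it.

\section{Previous Work}\label{sec:previous}

The related work falls into three groups. The first discretizes continuation payoffs. \citet{kalai1988} proved that every SPE payoff is approximated by an SP$\epsilon$E of finite complexity. \citet{burkov2010} compute automata by combining hypercubes with the self-generation method of \citet{aps1990}. Their algorithm stops at the latest when the side length falls to $\epsilon(1-\gamma)/2$, which gives $O(\epsilon^{-n})$ states. Cubes of payoff vectors also underlie the recent algorithm of \citet{brice2026} for concurrent stopping games.

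The second group studies the structure of pure equilibria. \citet{abreu1988} showed that one main path and one punishment path per player are enough. \citet{berg2019} represent the equilibrium paths by elementary subpaths and graphs. For two players with public correlation, \citet{abreu2014} proved that the pure SPE payoff set has at most $3|A|$ extreme points. That result depends on the convexity which the correlating device provides.

The third group bounds the memory of near-optimal strategies in Markov decision processes and zero-sum stochastic games \citep{chatterjee2012,hansen2025}. For our problem, we know of no earlier general bound with an exponent below $n$, and of no earlier polynomial lower bound for games of bounded size.

Three ideas used below are borrowed. That a binding incentive constraint erases the past is familiar from risk sharing without commitment \citep{kocherlakota1996}. Raising a player's welfare weight when its constraint binds is the method of \citet{marcet2019}. Rounding a forward-propagated discounted sum is used by \citet{boker2014} to determinize automata approximately.

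\section{The Constructions}\label{sec:constructions}

\subsection{Shortening an Equilibrium Path}\label{sub:short}

Consider an $(n,m)$-game with $V^\gamma\neq\varnothing$. The minimum $\underline v_i\equiv\min_{v\in V^\gamma}v_i$ is attained for each $i$ \citep{abreu1988}. Put
\[
b_i(a)\equiv(1-\gamma)\max_{a_i'}r_i(a_i',a_{-i})+\gamma\underline v_i\in[0,1].
\]
Let $(a^t)$ be the outcome path of a pure SPE, and let $v^t$ be the payoff profile of its tail from period $t$. Since no deviation is profitable, $v^t\geq b(a^t)$.

Fix a tolerance $\eta\in(0,1/4)$. Let $s$ be the least integer with $(m^n/\gamma)^s\geq1/\eta$, and let $l\equiv(1-\gamma)\eta\gamma^{-s}/2$. For each player $i$ we define a \emph{debt} $y_i^t$, starting from $y_i^0\equiv b_i(a^0)-\eta$. A period $t$ is a \emph{reset} of player $i$ if $y_i^t=b_i(a^t)-\eta$. The next debt is obtained in three steps.
\begin{enumerate}
\item Compute $y'\equiv(y_i^t-(1-\gamma)r_i(a^t))/\gamma$.
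\item If the latest reset of $i$ up to period $t$ is at most $t-s$, round $y'$ up to a multiple of $l$.
\item Set $y_i^{t+1}\equiv\max\{y',\,b_i(a^{t+1})-\eta\}$.
\end{enumerate}

The \emph{type} of a reset $t$ of player~1 is the vector $y^t$ without its second coordinate. Among the resets of each type, choose a \emph{representative} with the largest $y_2^t$. (We show below that debts take finitely many values.) If $t$ is a reset of player~1, let $t^*$ be the representative of its type. Otherwise let $t^*\equiv t$.

Let $T_0$ be the least integer with $\gamma^{T_0}\leq\eta$. Put $t_k\equiv k$ for $k\leq T_0$, and $t_{k+1}\equiv(t_k+1)^*$ for $k\geq T_0$. The \emph{shortened path} is $(a^{t_0},a^{t_1},\ldots)$.

\subsection{Guarded Graphs}\label{sub:graphs}

The lower bounds use an intermediate model. From now on, $\beta\equiv\gamma^{-\nu}$, where $\nu$ is a positive integer such that $\beta\geq4$.

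A \emph{guarded graph} is a finite directed multigraph in which every edge $e$ has a vector $p(e)\in\mathbb{R}^n$, and some edges have a \emph{guard} $b(e)\in\mathbb{R}^n$. A \emph{run} is an infinite walk $e_0,e_1,\ldots$. Its \emph{values} are the unique bounded sequence with
\[
x^{t+1}=\beta x^t-p(e_t).
\]
Thus $x^t=\sum_{k\geq0}\beta^{-k-1}p(e_{t+k})$ depends only on the tail from $t$. The run is \emph{$\epsilon$-valid} if $x^t\geq b(e_t)-\epsilon\one$ whenever $e_t$ has a guard, and \emph{valid} if this holds with $\epsilon=0$. A number $R\geq1$ is a \emph{bound} for the graph if $\|p(e)\|\leq(1-\gamma)R$ and $\|b(e)\|\leq R$ for all $e$. In that case $\|x^t\|\leq R$ on every run.

We turn a guarded graph into a stage-game. First, replace every edge by a chain of $\nu$ edges. The first edge of the chain inherits the guard, the last inherits $p(e)$, and all but the last have $p=0$. The multiplier is now $1/\gamma$ instead of $\beta$, and values are still bounded by $R$. Give every unguarded edge the vacuous guard $-R\one$.

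Next, put
\[
R_1\equiv\frac{nR+1}{1-\gamma},\qquad R_2\equiv R_1+n(R+1),\qquad R_3\equiv\frac{2R+1}{\gamma}.
\]
Number the vertices $q=1,2,\ldots$, and let
\[
z_q\equiv(Z/n)\one+q\,(R_2+R_3+1)(1,-1,0,\ldots,0).
\]
The actions of each player are the edges and one more action, \emph{quit}. The scaled payoffs $g\equiv(1-\gamma)r$ are as follows, where $e$ is an edge from $q$ to $q'$.
\begin{enumerate}
\item If all players choose $e$, they get $g(e)\equiv z_q-\gamma z_{q'}+\gamma p(e)$.
\item If player $i$ quits and all others choose $e$, then $i$ gets $(z_q+b(e))_i$. In every other case, a player who quits gets $0$.
\item A player who chooses an edge gets $-4(B+1)$ if the profile is not unanimous.
\end{enumerate}
Here $Z$ is so large that the payoffs in items 1 and 2 are nonnegative and $(1-\gamma)Z>nR_3+R_1+1$. Then $B\geq1$ is chosen so that these payoffs are at most $(1-\gamma)B$. A common positive affine map finally brings $r$ into $[0,1]$.

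\subsection{Queue Machines}\label{sub:queue}

Let $n\geq3$ and $d\equiv n-2$. A \emph{queue machine} is a finite directed multigraph with an initial vertex and an initial vector $w^0\in\mathbb{R}^{d+1}$. Each edge has a \emph{constant} $c\in\mathbb{R}^{d+1}$ and is of one of two kinds:
\[
\text{\emph{move}: }w\mapsto\beta w-c,\qquad\quad
\text{\emph{pop}: }w\mapsto\beta(w_2,\ldots,w_{d+1},0)-c.
\]
A walk from the initial vertex thus produces vectors $w^0,w^1,\ldots$.

Let $o\equiv(0,1,0,\ldots,0)\in\mathbb{R}^{d+1}$ and $\kappa\equiv2^{-n-4}$. A walk is \emph{clean} if $w_1=0$ and $\|w-o\|\leq1/4$ just before each of its pops. An infinite clean walk is \emph{exact} if its vectors are bounded and $\|w-o\|\leq\kappa/6$ just before each pop.

To represent the vector $w$ by a payoff profile, define
\begin{align*}
Fw&\equiv(2w_1,\ 2w_2-w_1,\ \ldots,\ 2w_{d+1}-w_d,\ -w_{d+1})\in\mathbb{R}^n,\\
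Sx&\equiv(x_2,\ldots,x_n,x_1),\qquad\qquad\Lambda(x)\equiv\textstyle\sum_{j=1}^n2^{j-1}x_j.
\end{align*}
Direct calculation gives
\begin{gather}
\|w\|\leq\|Fw\|\leq3\|w\|,\qquad\Lambda(Fw)=0,\qquad2\Lambda(Sx)=\Lambda(x)+(2^n-1)x_1,\label{eq:basic}\\
SFw=F(w_2,\ldots,w_{d+1},0)\quad\text{if }w_1=0.\label{eq:shift}
\end{gather}

The \emph{guarded graph of the machine} has $n$ copies of each vertex, which record the number $i$ of pops made so far, modulo $n$. At copy $i$ we list the coordinates of vectors in the order of players $i+1,\ldots,i+n$ (modulo $n$). An edge with constant $c$ has $p=Fc$, in the order used at its endpoint. In these rotating coordinates, the values of a run satisfy
\begin{equation}\label{eq:run}
x^{t+1}=\beta x^t-Fc\ \text{ at a move},\qquad x^{t+1}=\beta Sx^t-Fc\ \text{ at a pop}.
\end{equation}
Moves have no guard. The guard of a pop requires
\[
x_1\geq0,\qquad x_j\geq(Fo)_j-\kappa\quad(j\geq2).
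\]
By (\ref{eq:basic}) and (\ref{eq:shift}), an exact walk is a valid run with $x^t=Fw^t$. On it, the inequalities for $j\geq2$ hold with margin $\kappa/2$.

A guard is only a lower bound. The weights in $\Lambda$ will nevertheless turn $x_1\geq0$ into the equality test $w_1=0$: by (\ref{eq:basic}), any surplus of the first player at a pop raises the weighted sum that the future has to deliver.

Let $R$ be a bound for the guarded graph, and let $0<\rho\leq1/8$. The machine is a \emph{$(T,\rho,N)$-counter} if the following hold.
\begin{itemize}
\item[(C1)] It has an exact walk.
\item[(C2)] Every clean walk that ends with $T$ moves ends with $\|w\|>R+1$.
\item[(C3)] Every clean walk that ends with $\|w-o\|\leq1/4$ and $|w_1|\leq\rho$ ends with $w_1=0$.
\item[(C4)] Every infinite clean walk with bounded vectors visits $N$ vectors at pairwise distances at least $3\rho$.
\end{itemize}

We now describe two machines. In both, $L$ is a large integer, $Q\equiv\beta^L$, and
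\[
\langle k_1,\ldots,k_d\rangle\equiv(0,\ Q^{d-1}k_1,\ Q^{d-2}k_2,\ \ldots,\ k_d).
\]
A \emph{phase} is a pop followed by $L-1$ moves, and a \emph{round} is $d$ phases. During a phase, the moves erase the item $k_1$ at the front of the queue and write its successor at the back. The next pop verifies that the erasure was complete.

\subsection{The Digit Machine}\label{sub:digit}

Fix an integer $K\geq1$, and let $D\equiv\lfloor\beta\rfloor-1$. A \emph{letter} is a vector $s\in\{0,\ldots,D-1\}^K$, which we also read as an integer in $[0,D^K)$. Put $f(s)\equiv\sum_{i=1}^Ks_iQ^{-i}$. A \emph{block} is a sequence of letters $s^1,\ldots,s^{L-1}$. Its \emph{code} is $\sum_t\beta^{L-1-t}f(s^t)\in[0,1)$.

The vertices are the pairs $(j,\chi)$ with $j\in\{1,\ldots,d\}$ and a carry $\chi\in\{0,1\}$. The following edges leave $(j,\chi)$.
\begin{itemize}
\item For each letter $s$, write $s+\chi=s'+D^K\chi'$, where $s'$ is a letter. There is a move to $(j,\chi')$ with constant $Q^{-n}(Q^df(s),0,\ldots,0,-f(s'))$. It \emph{reads} $s$ and \emph{writes} $s'$.
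\item There is one pop, with constant $(\beta,-\beta/Q,0,\ldots,0)$. It leads to $(j+1,\chi)$ if $j<d$, and to $(1,1)$ if $j=d$.
\end{itemize}
The initial vertex is $(d,0)$, and $w^0\equiv o$. The underlying graph does not depend on $L$, and one bound $R$ works for all $L$.

\subsection{The Modular Machine}\label{sub:modular}

Here $\beta$ is an integer and $n\geq4$, so that $d\geq2$. Fix an integer $J>d$, and let $K\equiv2J+2$. The vertices are $j=1,\ldots,d$, arranged in a cycle, and the initial vertex is $d$.
\begin{itemize}
\item Two pops enter $j$ from its predecessor. Each pop $e$ has its own constant $(\phi_e,0,\ldots,0,\psi_e)$.
\item The moves are loops. At each vertex there is one for every $s\in\{0,\ldots,\beta-1\}^K$ and all integers $\tau,\tau'$ with $|\tau|,|\tau'|\leq2\beta^2+K\beta$. Its constant is
\[
\Big(\tau+\sum_{i=1}^Ks_i\phi_i,\ 0,\ldots,0,\ \tau'+\sum_{i=1}^Ks_i\psi_i\Big).
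\]
\end{itemize}
The $K+2d$ pairs $(\phi,\psi)$ form a \emph{parameter} in the open cube $\Pi\equiv(0,1)^{2K+4d}$. One bound $R$ works for all of $\Pi$. So far nothing depends on $L$.

For each large $L$, fix a prime $P\in[Q^J,2Q^J]$. Let $\mu_j$ be the largest power of the $j$th prime that does not exceed $Q^{J-d}$. Assign the \emph{increments} $\xi_e=1$ and $\xi_e=1-\mu_j$ to the two pops that enter $j$. A parameter is \emph{tuned to $L$} if its entries lie in $P^{-1}\mathbb{Z}$ and the following hold modulo~$1$.
\begin{itemize}
\item[(T1)] $\phi_i+Q^d\psi_i=0$ for all $i$, and $\phi_e+Q^d\psi_e=-\beta Q^{d-1}\xi_e/P$ for all pops $e$.
\item[(T2)] Every element of $P^{-1}\mathbb{Z}$ equals $\sum_i\omega_i\phi_i$ for some integers $0\leq\omega_i<Q/\beta$.
\end{itemize}
The initial vector for the scale $L$ is $w^0\equiv P^{-1}\langle k^*,\ldots,k^*\rangle$, where $k^*\equiv\lceil P/Q^{d-1}\rceil$.

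\section{Theoretical Analysis}\label{sec:theory}

\begin{theorem}\label{thm:upper}
Let $n,m\geq2$ and $\gamma\in(0,1)$, and put
\[
\theta\equiv\frac{n\log m}{n\log m+\log(1/\gamma)}<1.
\]
There is $C=C(n,m,\gamma)$ with the following property. For every $(n,m)$-game, every $v\in V^\gamma$ and every $\epsilon\in(0,1/2)$, some pure automaton with at most
\[
C\,\epsilon^{-(n-2)\theta}\log(1/\epsilon)
\]
states induces an SP$\epsilon$E $\sigma$ with $\|u(\sigma)-v\|\leq\epsilon$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $n\geq3$, $\gamma\in(0,1)$ and $\delta>0$. There is $m$ such that, for every sufficiently small $\epsilon>0$, some $(n,m)$-game has a payoff profile $v\in V^\gamma$ with
\[
\comp(v,\epsilon)\geq\epsilon^{-(n-2)+\delta}.
\]
\end{theorem}

\begin{theorem}\label{thm:single}
Let $n\geq4$, and let $\gamma\in(0,1)$ be such that $\gamma^{-\nu}$ is an integer for some positive integer $\nu$. There is $C=C(n,\gamma)$ such that, for every sufficiently large $m$, there are one $(n,m)$-game, a sequence $\epsilon_k\to0$ and payoff profiles $v^{(k)}\in V^\gamma$ with
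\[
\comp(v^{(k)},\epsilon_k)\geq\epsilon_k^{-(n-2)+C/\log m}\qquad\text{for all }k.
\]
\end{theorem}

The discount factors of Theorem~\ref{thm:single} include $1/2$ and are dense in $(0,1)$. We prove the theorems through six lemmas.

\subsection{The Upper Bound}

\begin{lemma}\label{lem:short}
The shortened path has $O(\eta^{-(n-2)\theta}\log(1/\eta))$ distinct tails, with a constant that depends only on $n$, $m$ and $\gamma$. The payoffs $\tilde v^k$ of its tails satisfy $\tilde v^k\geq b(a^{t_k})-\eta\one$ and $\|\tilde v^0-v^0\|\leq\eta$.
\end{lemma}

\begin{proof}
By construction,
\begin{equation}\label{eq:debt}
b(a^t)-\eta\one\ \leq\ y^t\ \leq\ (1-\gamma)r(a^t)+\gamma y^{t+1}.
\end{equation}
Consider the gap $v_i^t-y_i^t$. At a reset it is at least $\eta$. Until the next reset, each of the first $s$ steps divides it by $\gamma$, which brings it to at least $\eta\gamma^{-s}$. Each later step divides it by $\gamma$ and subtracts at most $l=(1-\gamma)\eta\gamma^{-s}/2$. Since $1/\gamma\geq2-\gamma$, every step that does not end in a reset multiplies the gap by at least $1+(1-\gamma)/2$.

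The gap is therefore positive, so $y_i^t\in[-1,1]$ and the gap is at most $2$. It follows that consecutive resets of a player are at most $T=O(\log(1/\eta))$ periods apart.

A debt that is not the result of rounding is determined by at most $s$ action profiles, starting from the latest reset. There are at most $3m^{ns}$ such values. There are at most $2/l+1$ rounded values, and $1/l=O(m^{ns})$ by the choice of $s$. The minimality of $s$ gives $m^{n(s-1)}<\eta^{-\theta}$. Hence each player's debt takes $O(\eta^{-\theta})$ values. At a reset of player~1, the debt $y_1^t$ takes at most $m^n$ values. So there are $O(\eta^{-(n-2)\theta})$ types.

For $k\geq T_0$, the tail from $k$ is determined by $t_k$. For $k\geq T_0+T$, the period $t_k$ lies fewer than $T$ periods after a representative. This bounds the number of tails.

Since $y^{t^*}\geq y^t$, inequality (\ref{eq:debt}) gives $y^{t_k}\leq(1-\gamma)r(a^{t_k})+\gamma y^{t_{k+1}}$. The debts are bounded, so iterating yields $\tilde v^k\geq y^{t_k}\geq b(a^{t_k})-\eta\one$. Finally, the two paths agree in their first $T_0$ periods, so their payoffs differ by at most $\gamma^{T_0}\leq\eta$.
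\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\eta\equiv(1-\gamma)\epsilon/2$. Shorten a pure SPE path with payoff $v$. For each $i$, also shorten a pure SPE path that gives player $i$ the payoff $\underline v_i$. The states of the automaton are the tails of these $n+1$ paths. It starts on the first path, restarts the path of player $i$ after each unilateral deviation of $i$, and ignores simultaneous deviations.

In a state that prescribes $a$, player $i$ gets at least $b_i(a)-\eta$ by conforming and at most $b_i(a)+\gamma\eta$ by deviating once. A single deviation thus gains at most $2\eta$. Summing over periods, any deviation gains at most $2\eta/(1-\gamma)=\epsilon$.
\end{proof}

For two players, the logarithm is necessary for pure automata. In Battle of the Sexes, every sequence of the two pure stage-game equilibria is an SPE path and maximizes the sum of the payoffs. Varying only every $\nu$th period gives $\epsilon^{-\Omega(1)}$ such payoffs at pairwise distances above $2\epsilon$. No profile serves two of them. Pure automata with at most $N$ states generate at most $N^24^N$ paths, so some of these payoffs need $N=\Omega(\log(1/\epsilon))$.

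\subsection{From Equilibria to Clean Walks}

\begin{lemma}\label{lem:game}
Consider a guarded graph and its game. There is a constant $C_0$, depending only on $n$, $\gamma$, $\nu$, $R$ and the size of the graph, with the following property. For every valid run from a vertex $q$ with initial value $x$, there is $v\in V^\gamma$ such that, for all $\epsilon\in(0,1]$, some $\epsilon$-valid run from $q$ has initial value at least $x-\epsilon\one$ and at most $\comp(v,\epsilon/C_0)$ distinct tails.
\end{lemma}

\begin{proof}
We work in the subdivided graph and before the final normalization of payoffs, which only changes $C_0$.

Let all players follow the valid run, and let them quit forever after any deviation. Quitting by everybody is a stage-game equilibrium with payoff $0$. At a vertex $q_t$ of the run, the continuation payoff is $z_{q_t}+x^t$. A deviating player $i$ gets at most $(z_{q_t}+b(e_t))_i$. So $v\equiv z_q+x$ belongs to $V^\gamma$.

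Now let $\sigma$ serve $v$ within $\eta$, where $0<\eta\leq\zeta\equiv1/(3n^2B)$. Write $u(h)\equiv u(\sigma|_h)$. Quitting forever guarantees $0$, so $-\eta\leq u_j(h)\leq B$. Let $u_j(h,a_j)$ be the payoff of $j$ from playing $a_j$ at $h$ and conforming afterwards. The numbers $u_j(h)+\eta-u_j(h,a_j)$ are nonnegative, and their mean under $\sigma_j(h)$ is $\eta$. Hence every set of actions of probability at least $\zeta$ contains an action with $u_j(h,a_j)\geq-1$.

\emph{Two kinds of histories.} Call $h$ \emph{idle} if every player quits with probability at least $1-\zeta$. If $h$ is not idle, some player $i$ has an edge $e$ with $u_i(h,e)\geq-1$. Let $\pi_j$ be the probability that some opponent of $j$ does not choose $e$. Since $u_j(h,e)\leq B-4(B+1)\pi_j$, we get $\pi_i\leq1/4$. Every $j\neq i$ therefore chooses $e$ with probability at least $3/4$, and the same argument gives $\pi_j\leq1/4$. So every player chooses $e$ with probability at least $3/4$. We say that $h$ \emph{selects} $e$.

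Suppose $h$ selects an edge $e$ from $q'$ to $q''$. Let $h\cdot e$ be $h$ followed by the unanimous choice of $e$, and put $\tilde u(h)\equiv g(e)+\gamma u(h\cdot e)\geq-\eta\one$. Then
\begin{align*}
u_j(h)&\leq u_j(h,e)+\eta\leq\tilde u_j(h)-\pi_jB+2\eta,\\
u_j(h)&\geq(z_{q'}+b(e))_j-\pi_jB-\eta,
\end{align*}
where the second line comes from the option of quitting forever. Hence
\begin{equation}\label{eq:select}
u(h)\leq\tilde u(h)+2\eta\one,\qquad\tilde u(h)\geq z_{q'}+b(e)-3\eta\one.
\end{equation}

\emph{The selected edges form a walk.} Let $U\equiv\sup_h\sum_ju_j(h)$. At an idle history, $\sum_ju_j(h)\leq1+\gamma U$. At any other history, (\ref{eq:select}) gives $\sum_ju_j(h)\leq(1-\gamma)Z+nR+1+\gamma U$. Thus $U\leq Z+R_1$. It follows that $\sum_j\tilde u_j(h)\leq Z+R_1$ whenever $h$ selects an edge. Together with (\ref{eq:select}), this gives
\begin{equation}\label{eq:locate}
u(h)\leq z_{q'}+R_2\one,\qquad u(h\cdot e)\geq z_{q''}-R_3\one.
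\end{equation}

Consider any history with $u(h)\geq z_{\bar q}-R_3\one$ for some vertex $\bar q$. It is not idle, because $1+\gamma(Z+R_1)<Z-nR_3$. By the first part of (\ref{eq:locate}) and the spacing of the points $z_{q'}$, the edge it selects leaves $\bar q$. This applies to the empty history with $\bar q=q$. By the second part of (\ref{eq:locate}), it then applies to each history $h^{t+1}\equiv h^t\cdot e_t$, where $e_t$ is the edge selected by $h^t$. So $e_0,e_1,\ldots$ is a run from $q$. Let $q_t$ now denote its vertices and $\hat x^t$ its values.

\emph{Validity and tails.} Iterating the first part of (\ref{eq:select}) shows that $u(h^t)$ and $\tilde u(h^t)$ are both at most $z_{q_t}+\hat x^t+\frac{2\eta}{1-\gamma}\one$. Hence the run is $\frac{5\eta}{1-\gamma}$-valid, and $\hat x^0\geq x-\frac{3\eta}{1-\gamma}\one$.

For any player $j$, the edge $e_t$ is the most likely action of $\sigma_j(h^t)$. So $\sigma_j|_{h^t}$ determines the tail from $t$, and the number of tails is at most the complexity of $\sigma_j$.
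\end{proof}

The next lemma shows that the errors allowed in an approximate equilibrium do not accumulate in a counter. It also allows the constants to be perturbed, which Theorem~\ref{thm:single} will need.

\begin{lemma}\label{lem:lock}
Take a $(T,\rho,N)$-counter, and let $0<\epsilon\leq2^{-n-2}\beta^{-nT-1}\rho$. Change each of its constants by at most $\epsilon$ in norm, in such a way that $R$ remains a bound. In the resulting guarded graph, every $\epsilon$-valid run from the initial vertex with $x^0\geq Fw^0-\epsilon\one$ has at least $N$ distinct tails.
\end{lemma}

\begin{proof}
By (\ref{eq:basic}) and (\ref{eq:run}), a move multiplies $\Lambda(x^t)$ by $\beta$, and at a pop
\begin{equation}\label{eq:pop}
\Lambda(x^{t+1})=\tfrac{\beta}{2}\big(\Lambda(x^t)+(2^n-1)x_1^t\big),\qquad x_1^t\geq-\epsilon.
\end{equation}
If $\Lambda(x^t)-2^{n+1}\epsilon$ were ever positive, it would at least double at every later step, because $\beta\geq4$. The values are bounded, so
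\begin{equation}\label{eq:ceiling}
\Lambda(x^t)\leq2^{n+1}\epsilon\qquad\text{for all }t.
\end{equation}
We also use the following fact, valid for $\eta,\eta'\geq0$:
\begin{equation}\label{eq:simplex}
x\geq-\eta\one\ \text{ and }\ \Lambda(x)\leq\eta'\quad\text{imply}\quad\|x\|\leq\eta'+2^n\eta.
\end{equation}

Let $w^t$ be the vectors that the edges of the run produce in the \emph{unchanged} machine, and let $\Delta^t\equiv x^t-Fw^t$. Assume that the walk $e_0,\ldots,e_{t-1}$ is clean and that $\|\Delta^k\|\leq\rho$ for all $k<t$. We show that $\|\Delta^t\|\leq\rho$ and that $e_0,\ldots,e_t$ is clean.

For $k<t$ we have $\|w^k\|\leq R+1$. By (C2), any $T$ consecutive edges among $e_0,\ldots,e_{t-2}$ include a pop. So each player has a time $k\in[t-nT-1,t]$ which is either $0$ or the time of a pop before $t$ at which this player comes first. At that time its coordinate of $\Delta^k$ is at least $-\epsilon$. At time $0$ this is the hypothesis, and at a pop it holds because $x_1^k\geq-\epsilon$ and $w_1^k=0$.

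By (\ref{eq:shift}) and (\ref{eq:run}), each step up to time $t$ multiplies the player's coordinate of $\Delta$ by $\beta$ and then changes it by at most $3\epsilon$. Therefore
\[
\Delta^t\geq-\eta\one,\qquad\text{where }\eta\equiv2\epsilon\beta^{nT+1}\leq2^{-n-1}\rho.
\]
Since $\Lambda(\Delta^t)=\Lambda(x^t)$, we get $\Lambda(x^t)\geq-2^n\eta$. By (\ref{eq:ceiling}) and (\ref{eq:simplex}), we also get $\|\Delta^t\|\leq2^{n+1}\eta\leq\rho$.

Suppose $e_t$ is a pop. Then (\ref{eq:pop}) and (\ref{eq:ceiling}) give $(2^n-1)x_1^t\leq2^n\epsilon+2^n\eta$, so $|x_1^t|\leq3\eta$. Hence $2|w_1^t|\leq3\eta+\rho\leq2\rho$. The guard, (\ref{eq:ceiling}) and (\ref{eq:simplex}) give
\[
\|x^t-Fo\|\leq2^{n+1}\epsilon+2^n(\kappa+\epsilon)\leq1/8,
\]
so $\|w^t-o\|\leq1/8+\rho\leq1/4$. By (C3), $w_1^t=0$. This completes the induction.

The whole walk is thus clean, and its vectors are bounded. By (C4) and $\|\Delta^t\|\leq\rho$, the values $x^t$ include $N$ distinct vectors. Equal tails have equal values, so there are at least $N$ tails.
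\end{proof}

\subsection{Games of Bounded Size}

\begin{lemma}\label{lem:digit}
For all large $L$, the digit machine is a $(2L,\rho,N)$-counter with $\rho\equiv Q^{-K-n}/(3\beta)$ and $N\equiv D^{Kd(L-1)}$.
\end{lemma}

\begin{proof}
A code is a sum of distinct powers of $\beta$, none below $Q^{-K}$, with coefficients in $\{0,\ldots,D-1\}$. Consider the highest power at which two distinct blocks differ. Their codes differ by at least
\begin{equation}\label{eq:codes}
Q^{-K}\Big(1-\frac{D-1}{\beta-1}\Big)\geq\frac{Q^{-K}}{\beta}=3\rho\,Q^n.
\end{equation}

Call $w$ \emph{regular} if $w=o+Q^{-n}\langle k_1,\ldots,k_d\rangle$ for some codes $k_j$. The initial vector is regular. A pop takes a regular vector to
\[
\beta\big(Q^{-1}o+Q^{-n}(Q^{d-1}k_1,\ldots,k_d,0)\big).
\]
The constants of the moves have norm at most $Q^{-2}$. So, after this pop and any $t-1$ moves, $\|\beta^{L-t}w-o\|\leq2/Q$. It follows that $\|w-o\|\leq1/4$ only when $t=L$. It also follows that $\|w\|\geq Q/2$ for $t\geq2L$, and that $\|w\|\to\infty$ if no further pop occurs. In the same way, $\|\beta^{-t}w-o\|\leq2/Q$ after $t$ moves from $w^0$. So a clean walk either pops at once or never pops, and in the second case its vectors grow as before.

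At the end of a phase that reads a block with code $k$ and writes a block with code $k'$, the vector is
\[
w=o+Q^{-n}\big(Q^d(k_1-k),\ Q^{d-1}k_2,\ \ldots,\ Qk_d,\ k'\big).
\]
By (\ref{eq:codes}), $|w_1|\leq\rho$ forces the block read to be the one with code $k_1$. Then $w_1=0$, and $w$ is again regular. Induction on the number of pops now gives (C2) and (C3). Reading the correct block in every phase gives an exact walk, which is (C1).

Finally, an infinite clean walk with bounded vectors consists of infinitely many phases. View the $d$ blocks as one number with $d(L-1)$ digits in base $D^K$, least significant first. By the carry rule, each round adds $1$ to this number modulo $N$. By (\ref{eq:codes}), the first $N$ rounds begin with vectors at pairwise distances at least $3\rho$. This is (C4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\nu$ and $K$ so large that
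\[
\lambda\equiv d\cdot\frac{K}{K+3n}\cdot\frac{\log D}{\log\beta}>d-\delta.
\]
The number $m$ of actions in the game of the digit machine does not depend on $L$. Neither does the constant $C_0$.

Let $\bar\epsilon_L\equiv2^{-n-2}\beta^{-2nL-1}\rho$, which is a constant multiple of $Q^{-K-3n}$. Apply Lemma~\ref{lem:game} to the exact walk, and then Lemma~\ref{lem:lock}. This yields $v\in V^\gamma$ with $\comp(v,\epsilon)\geq N$ for all $\epsilon\leq\bar\epsilon_L/C_0$.

Given a small $\epsilon$, take the largest $L$ for which this inequality holds. Then $Q^{K+3n}=\Omega(1/\epsilon)$, and so $N=\Omega(\epsilon^{-\lambda})$. This exceeds $\epsilon^{-d+\delta}$ when $\epsilon$ is small enough.
\end{proof}

\subsection{A Single Game}

\begin{lemma}\label{lem:dense}
Every nonempty open subset of $\Pi$ contains, for all large $L$, a parameter tuned to $L$.
\end{lemma}

\begin{proof}
We may assume that the set is a product of open intervals. Choose all the entries $\psi$ independently and uniformly from $\{0,1/P,\ldots,(P-1)/P\}$. Define each $\phi\in[0,1)$ by (T1).

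Let $I\times I'$ be the rectangle prescribed for one pair $(\phi,\psi)$. The real numbers $\psi\in I'$ for which (T1) gives $\phi\in I$ form $O(Q^d)$ intervals of total length $|I||I'|+O(Q^{-d})$. So the pair falls into its rectangle with probability $|I||I'|+O(Q^{-d}+Q^d/P)$. Since $J>d$, the probability that all pairs do so tends to a positive limit as $L\to\infty$.

The numbers $P\phi_1,\ldots,P\phi_K$ are independent and uniform modulo $P$, because $P$ does not divide $Q$. Consider the $H\equiv(Q/\beta)^{K-1}$ vectors $\omega$ allowed in (T2) that have $\omega_1=1$. Any two of them are linearly independent modulo $P$. Hence the sums $\sum_i\omega_iP\phi_i$ are uniform and pairwise independent modulo $P$.

By Chebyshev's inequality, a given residue is missed with probability at most $P/H$. So (T2) fails with probability at most $P^2/H=O(1/Q)$. For large $L$, some outcome therefore lies in the open set and satisfies (T2).
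\end{proof}

\begin{lemma}\label{lem:modular}
For all large $L$, the modular machine with a parameter tuned to $L$ is a $(2L,\rho,N)$-counter with $\rho\equiv1/(3P)$ and $N\equiv\mu_1\cdots\mu_d$. It has an exact walk that consists of phases.
\end{lemma}

\begin{proof}
Since $\beta$ is an integer, all coordinates of $w$ stay in $P^{-1}\mathbb{Z}$. This gives (C3).

Call $w$ \emph{regular} if $w=P^{-1}\langle k_1,\ldots,k_d\rangle$ for integers $k_j$ with $Q^{d-1}k_j/P\in[1/2,3/2]$. The initial vector is regular. Because $d\geq2$, the constants do not touch the second coordinate, which therefore acts as a clock. After a pop from a regular vector and $t-1$ moves,
\[
w_2=\beta^{t-L}\,Q^{d-1}k_2/P.
\]
So $\|w-o\|\leq1/4$ only when $t=L$. Also, $w_2\geq Q/2$ for $t\geq2L$, and $w_2\to\infty$ if no further pop occurs. Likewise, a clean walk that does not begin with a pop never pops, and has $w_2\geq\beta^t$ after $t$ moves.

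Consider a phase that starts from a regular vector with the pop $e$. At its end, $w_j=Q^{d-j+1}k_j/P$ for $2\leq j\leq d$. By (T1), each move multiplies $w_1+Q^dw_{d+1}$ by $\beta$ modulo $1$. Just after the pop, this quantity equals $\beta Q^{d-1}(k_1+\xi_e)/P$ modulo $1$. Hence, at the end of the phase,
\[
w_1+Q^dw_{d+1}=Q^d(k_1+\xi_e)/P\pmod 1.
\]
Since $Q$ is invertible modulo $P$,
\begin{equation}\label{eq:copy}
w_1=0\quad\text{implies}\quad w_{d+1}=(k_1+\xi_e)/P\pmod 1.
\end{equation}

In a clean walk, $Q^{d-1}k_1/P\in[3/4,5/4]$ at the pop $e$. As $|\xi_e|\leq P/Q^d$, we get $Q^{d-1}(k_1+\xi_e)/P\in[1/2,3/2]$. In particular, $0<(k_1+\xi_e)/P<1/4$. At the next pop, $w_1=0$ and $|w_{d+1}|\leq1/4$. By (\ref{eq:copy}), the vector is then the regular vector $P^{-1}\langle k_2,\ldots,k_d,k_1+\xi_e\rangle$. Induction on the number of pops gives (C2).

Both increments of the item $k_j$ are congruent to $1$ modulo $\mu_j$. So after $t$ rounds of a clean walk, $k_j=k^*+t\pmod{\mu_j}$ for every $j$, whichever pops were chosen. The $\mu_j$ are pairwise coprime. Hence the first $N$ rounds begin with distinct vectors, which are at least $1/P=3\rho$ apart. This is (C4).

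It remains to build an exact walk. For the item $k_j$, use the increment $1-\mu_j$ if $k_j=k^*+\mu_j-1$, and the increment $1$ otherwise. This keeps $Q^{d-1}k_j/P$ in $[1,1+1/Q]$.

Modulo $1$, the $L-1$ moves of a phase subtract $\sum_i\omega_i\phi_i$ from the final value of $w_1$, where $\omega_i$ is the integer whose digits in base $\beta$ are the successive values of $s_i$. By (T2), the digits can be chosen so that the final $w_1$ is an integer. Choose $\tau$ and $\tau'$ so that $|w_1|,|w_{d+1}|\leq1/2$ after every move. Their allowed range suffices, because both coordinates are at most $2\beta$ in absolute value after the pop.

The phase then ends with $w_1=0$, and (\ref{eq:copy}) gives $w_{d+1}=(k_1+\xi_e)/P$. The vectors are bounded, and $\|w-o\|\leq2/Q\leq\kappa/6$ before each pop. This is (C1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Replacing $\nu$ by a multiple, we may assume that the integer $\beta=\gamma^{-\nu}$ is at least $4$. Put
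\[
\bar\epsilon_L\equiv2^{-n-2}\beta^{-2nL-1}/(3P)=\Theta(Q^{-J-2n}),\qquad N_L\equiv\mu_1\cdots\mu_d=\Theta(Q^{d(J-d)}).
\]
Call a parameter \emph{hard at $L$} if its game has some $v\in V^\gamma$ with $\comp(v,\bar\epsilon_L/(2C_0))\geq N_L$. We claim that every nonempty open $O\subseteq\Pi$ contains, for all large $L$, a nonempty open set of parameters that are hard at $L$.

By Lemma~\ref{lem:dense}, $O$ contains a parameter tuned to $L$. Take the exact walk of Lemma~\ref{lem:modular}. It is a valid run, but the inequalities $x_1\geq0$ hold on it with equality. To make them strict, lower every $\psi_e$ by a small $\eta>0$ and keep the same walk.

This adds $\eta(0,\ldots,0,-2,1)$ to the vector $Fc$ of every pop. The player who comes first before a pop comes last after it. So the pop at time $t$ raises $x_1^t$ by $\eta/\beta$. The later pops occur at times $t+L,t+2L,\ldots$, and together they change $x_1^t$ by at most $2\eta/(\beta(Q-1))$. Hence $x_1^t\geq\eta/(2\beta)$ at every pop. The other inequalities of the guard had margin $\kappa/2$, and they keep margin $\kappa/4$ if $\eta$ is small.

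The values of a fixed walk depend continuously on the parameter, uniformly in $t$. So, for small $\eta$, the modified parameter has an open neighborhood in $O$ throughout which
\begin{itemize}
\item the walk is a valid run,
\item its initial value is at least $Fw^0-(\bar\epsilon_L/2)\one$, and
\item all constants are within $\bar\epsilon_L$ of the tuned ones.
\end{itemize}
Apply Lemma~\ref{lem:game} with $\epsilon=\bar\epsilon_L/2$, and then Lemma~\ref{lem:lock} with $\epsilon=\bar\epsilon_L$. They show that every parameter in this neighborhood is hard at $L$. This proves the claim.

For every $L_0$, the parameters that are hard at some $L\geq L_0$ thus contain a dense open subset of $\Pi$. By the Baire category theorem, some parameter is hard at infinitely many $L$. We have
\[
\frac{d(J-d)}{J+2n}>d-\frac{3n^2}{J}.
\]
So the game of this parameter satisfies $\comp(v^{(k)},\epsilon_k)\geq\epsilon_k^{-d+3n^2/J}$ for suitable $v^{(k)}\in V^\gamma$ and $\epsilon_k\to0$.

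The game has $O(J^2\beta^{2J})$ actions per player, with a constant that depends only on $n$ and $\gamma$. Given a large $m$, take the largest $J$ for which the number of actions is at most $m$. Then $J=\Omega(\log m)$, and the theorem follows.
\end{proof}

\section{Discussion}\label{sec:discussion}

For pure equilibria without public correlation, the exponent $n$ of the hypercube bound can be replaced by $n-2$. For $n\geq3$, no smaller exponent is valid uniformly over the games of each given size. Two players need only logarithmically many states, while three may need almost $1/\epsilon$. Under the assumptions of Theorem~\ref{thm:single}, the upper and lower bounds also agree on the order, $1/\log m$, of the distance between $n-2$ and the worst exponent of an $(n,m)$-game. The lower bounds hold for each player's own strategy, so they cannot be avoided by giving each agent a separate automaton.

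Several questions remain open. In Theorem~\ref{thm:lower} the payoffs of the game depend on $\epsilon$. Theorem~\ref{thm:single} removes this dependence only for $n\geq4$, for special discount factors, and along a sequence of accuracies and target payoffs. Its proof uses a coordinate that the moves leave untouched as a clock, and with three players there is no such coordinate. We do not know whether a single three-player game can need polynomially many states. Finally, the payoffs of our games are finely adjusted, and we have no polynomial lower bound for generic games.

\end{document}
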